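\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\def\R{\mathbb{R}}
\def\ZZ{\mathbb{Z}}
\def\TT{\mathbb{T}}
\def\CC{\mathcal{C}}
\def\V{\mathcal{V}}
\def\K{\mathcal{K}}
\def\EE{\mathcal{E}}
\def\PP{\mathcal{P}}
\def\f{\varphi}
\def\om{\omega}
\def\Om{\Omega}

\title{Lossless interpolation formulae with continuous coefficients\\ for non-vanishing signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study interpolation formulae $x(t)=\sum_k\f(t-k)x(k)$ that are lossless, meaning that every fractional delay computed by the formula is unitary on $\ell_2$. We prove that a continuous lossless kernel satisfies $\limsup_{|t|\to\infty}|t\f(t)|\ge1/\pi$, the value for the sinc function. This is a Balian--Low theorem with a sharp constant. Among continuous lossless kernels that recover all bounded signals with spectrum in $[-\Om,\Om]$, $0<\Om<\pi$, and have this upper limit at most $1/\pi+\gamma$, $\gamma>0$, the infimum of the Lebesgue constants is
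\[
\max\Big\{\sqrt{2\pi/\gamma},\ \frac2\pi\log\frac{\pi}{\pi-\Om}\Big\}+O(1),
\]
uniformly in $\gamma$ and $\Om$.
\end{abstract}

\section{Introduction}

A shift-invariant formula for recovering a signal from its samples has the form
\begin{equation}\label{int}
x(t)=\sum_{k\in\ZZ}a_k(t)x(k),\qquad a_k(t)=\f(t-k).
\end{equation}
The Whittaker--Shannon--Kotelnikov formula uses the kernel $\f(t)=\sin(\pi t)/(\pi t)$. Its coefficients are continuous in $t$. It is also \emph{lossless}: for each $t$, the map from $\{x(k)\}$ to the computed values at the points $t+n$, $n\in\ZZ$, is unitary on $\ell_2$. However, the coefficients are not summable, and the series can diverge for bounded signals that do not vanish at infinity.

With oversampling, such signals can be recovered by absolutely convergent series. This is classical, as is the logarithmic growth of the corresponding bounds near the critical rate; see the account of the work of Cartwright and Bernstein in \cite[Chapter 10]{Boas}. The usual formulae attenuate the frequencies outside the band, so they are not lossless. Dokuchaev \cite{D1} found a different formula, with coefficients of order $1/k^2$, and extended it to growing signals in \cite{D2}. Our starting point is the observation that the formula of \cite{D1} is lossless, but that its coefficients have jumps as functions of $t$. Can the jumps be removed without giving up losslessness, and at what cost?

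We show that they can be removed, and we find the cost. The decay of the kernel is lost completely: no continuous lossless kernel decays faster than the sinc function, even by a constant factor (Theorem \ref{ThBL}). Nevertheless, there are infinitely smooth lossless formulae for non-vanishing signals with a finite Lebesgue constant $\sup_t\sum_k|a_k(t)|$. Theorem \ref{ThM} gives the least such constant, up to an absolute additive error, for each bandwidth below the critical one and each admissible decay constant. It is never below $3$ (Theorem \ref{Th3}).

Lossless kernels generate orthonormal Gabor bases, so the closest earlier results are Balian--Low theorems. The amalgam theorem \cite{BHW} excludes continuous windows with $\sum_k\sup_{[k,k+1]}|\f|<\infty$. The endpoint theorem of \cite{BCPS}, as extended in \cite[Theorem 1.5(2) and Section 5]{Gautam}, excludes windows from the Sobolev space $H^{1/2}$ under the same condition. Theorem \ref{ThBL} contains both statements and reaches the exact threshold of pointwise decay. Integral tail estimates are proved in \cite{NO}. The recent papers \cite{CP,Kama} concern the classification of lattices and a sharp constant for a mean-square quantity. Orthonormal windows were constructed from the phase of the Zak transform in \cite{JHJ,BCGP}, and we also work with this phase. The comparison of the Hankel matrix of a unimodular function with the Hilbert matrix goes back to Newman and Shapiro \cite{NS}, who obtained the constant $1/\pi$ for the Taylor coefficients of inner functions. For Theorem \ref{ThM} we need a second-order form of this comparison, which extends the upper estimate of de Bruijn and Wilf \cite{BW} for finite Hilbert matrices.

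The results are stated in Section \ref{SecM} and illustrated in Section \ref{SecE}. Section \ref{SecB} collects the tools, and Section \ref{SecP} contains the proofs.

\section{The main results: decay and stability of lossless formulae}\label{SecM}

\subsection*{Some notations}

The letter $C$ denotes positive absolute constants, which may change from line to line. Let $\TT=\R/2\pi\ZZ$, with normalized measure, and let $\widehat u_k$ be the Fourier coefficients of a function $u$ on $\TT$. As in \cite{D1}, $\CC$ is the Banach algebra of functions with $\|u\|_\CC:=\sum_k|\widehat u_k|<\infty$. On the line, $\widehat g(\xi)=\int g(s)e^{-i\xi s}ds$.

For $\Om\in(0,\pi)$, let $\V(\Om)$ be the set of bounded continuous $x:\R\to\mathbb C$ such that $\int xy\,dt=0$ whenever $y\in L_1(\R)$ and $\widehat y=0$ on $(-\Om,\Om)$. These are the signals treated in \cite{D1}.

A \emph{kernel} is a measurable function $\f:\R\to\mathbb C$ with $\sup_t\sum_k|\f(t-k)|^2<\infty$. Its \emph{symbol}, or Zak transform, is $E(t,\om):=\sum_k a_k(t)e^{ik\om}$, where $a_k(t)=\f(t-k)$. We have $E(t,\cdot)\in L_2(\TT)$ and
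\begin{equation}\label{qp}
E(t+1,\om)=e^{i\om}E(t,\om).
\end{equation}
The Lebesgue constant and the decay constant of $\f$ are
\[
L(\f):=\sup_t\sum_k|a_k(t)|,\qquad D(\f):=\limsup_{|t|\to\infty}|t\f(t)|.
\]

\begin{definition}
A kernel is \emph{lossless} if, for every $t$, $|E(t,\om)|=1$ for almost all $\om$. It is \emph{$\Om$-exact} if $L(\f)<\infty$ and \eqref{int} holds for all $x\in\V(\Om)$ and $t\in\R$. We denote by $\K(\Om)$ the set of continuous, lossless, $\Om$-exact kernels.
\end{definition}

By Parseval's identity, this definition of losslessness agrees with the one in the introduction.

\begin{theorem}\label{ThM}
There is an absolute constant $C$ with the following property. Let $\Om\in(0,\pi)$, $\gamma>0$, and
\[
\Lambda(\Om,\gamma):=\max\Big\{\sqrt{\frac{2\pi}{\gamma}},\ \frac2\pi\log\frac{\pi}{\pi-\Om}\Big\}.
\]
\begin{enumerate}
\item[(i)] If $\f\in\K(\Om)$ and $D(\f)\le1/\pi+\gamma$, then $L(\f)\ge\Lambda(\Om,\gamma)-C$. The bound $L(\f)\ge\sqrt{2\pi/\gamma}-C$ holds for every continuous lossless kernel with $D(\f)\le1/\pi+\gamma$.
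\item[(ii)] There is a real kernel $\f\in\K(\Om)\cap C^\infty(\R)$ with
\[
D(\f)\le1/\pi+\gamma,\qquad L(\f)\le\Lambda(\Om,\gamma)+C.
\]
It satisfies $\f(0)=1$ and $\f(k)=0$ for integers $k\ne0$. For each fixed $t$, its coefficients $a_k(t)$ decay faster than any power of $1/|k|$.
\end{enumerate}
\end{theorem}

Solving these inequalities for $\gamma$ gives the following statement.

\begin{corollary}
For fixed $\Om\in(0,\pi)$ and $\Lambda\to\infty$,
\[
\inf\{D(\f):\ \f\in\K(\Om),\ L(\f)\le\Lambda\}=\frac1\pi+\frac{2\pi}{\Lambda^2}+O(\Lambda^{-3}).
\]
\end{corollary}

The threshold $1/\pi$ itself needs weaker assumptions. We write $\f\in VMO_{\rm loc}$ if the mean oscillation of $\f$ over an interval tends to zero with the length of the interval, uniformly for intervals in any bounded set. This class contains all continuous functions, and it contains $H^{1/2}(\R)$ \cite{BN}.

\begin{theorem}\label{ThBL}
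Let $\f\in VMO_{\rm loc}$ be a kernel with $|E|^2\ge A>0$ almost everywhere. Suppose that
\begin{equation}\label{env}
|\f(t)|\le\frac{c_\pm}{|t|}+w_{\lfloor t\rfloor}\qquad\text{for }\pm t>0,
\end{equation}
where $c_\pm\ge0$ and $\{w_j\}\in\ell_1$. Then
\[
3c_+^2+2c_+c_-+3c_-^2\ge\frac{8A}{\pi^2}.
\]
\end{theorem}

The system $\{e^{2\pi int}\f(t-k)\}_{n,k\in\ZZ}$ is a Riesz basis of $L_2(\R)$ with bounds $A,B$ if and only if $A\le|E|^2\le B$ almost everywhere; see, e.g., \cite[Section 2.2]{NO}. The case $c_\pm=0$ therefore gives the amalgam and endpoint theorems quoted above. Since \eqref{env} holds with any $c_+=c_->D(\f)$ and a finitely supported $\{w_j\}$, we also obtain the following.

\begin{corollary}\label{CorBL}
If a kernel $\f\in VMO_{\rm loc}$ generates such a Riesz basis with lower bound $A$, then $D(\f)\ge\sqrt A/\pi$. In particular, $D(\f)\ge1/\pi$ for every continuous lossless kernel. Equality holds for the sinc function.
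\end{corollary}

\begin{theorem}\label{Th3}
Every continuous lossless kernel satisfies $L(\f)\ge3$. Moreover, $\inf_{\f\in\K(\Om)}L(\f)\to3$ as $\Om\to0$.
\end{theorem}

\section{Some examples}\label{SecE}

For the sinc kernel, $E(t,\om)=e^{i\om t}$ for $|\om|<\pi$. This kernel is continuous and lossless, with $D=1/\pi$ and $L=\infty$.

The formula of \cite{D1} depends on an even integer $N>\Om/(\pi-\Om)$. For $t\in[N,N+1)$, its symbol equals $e^{i\om t}$ if $|\om|\le\pi N/t$, and equals $1$ on the rest of $[-\pi,\pi]$. Thus the kernel is lossless. It is $\Om$-exact and $O(t^{-2})$, so $D=0$. It is not continuous: $\f(t)=1-N/t$ on $[N,N+1)$, whereas $\f(N+1)=0$. By Corollary \ref{CorBL}, no lossless kernel with this decay is continuous.

Finally, consider the first-order all-pass filter used for fractional delays \cite{LVKL}:
\begin{equation}\label{bl}
E(t,\om)=\frac{r+e^{i\om}}{1+re^{i\om}},\qquad r=1-t,\quad 0\le t\le1,
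\end{equation}
extended by \eqref{qp}. On $[0,1]$ we have $a_0=r$, $a_k=(1-r^2)(-r)^{k-1}$ for $k\ge1$, and $a_k=0$ for $k<0$. Also $E(0,\om)=1$ and $E(1,\om)=e^{i\om}$. Hence the kernel is continuous and lossless. Since $\sum_k|a_k|=1+2r$ for $r<1$, we have $L=3$. Maximizing $k|a_k|$ over $r$ gives $D=2/e$. This kernel reproduces constants, but it is not $\Om$-exact for any $\Om>0$.

\section{Background: winding numbers and Hankel matrices}\label{SecB}

\subsection{Symbols and winding numbers}

Let $\deg u$ be the winding number of a continuous function $u$ on $\TT$ without zeros. Let $P_+$ be the orthogonal projection of $L_2(\TT)$ onto the Hardy space $H^2$, and let $P_-=I-P_+$. We use two known facts about continuous $u$ with $|u|=1$.
\begin{itemize}
\item The Toeplitz operator $f\mapsto P_+(uf)$ on $H^2$ is Fredholm with index $-\deg u$ \cite[Chapter 7]{Douglas}.
\item If $\sum_k|k||\widehat u_k|^2<\infty$, then (see \cite{BN,Brezis})
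\begin{equation}\label{deg}
\deg u=\sum_kk|\widehat u_k|^2.
\end{equation}
\end{itemize}

\begin{lemma}\label{Lex}
A kernel with $L(\f)<\infty$ is $\Om$-exact if and only if $E(t,\om)=e^{i\om t}$ for all $t\in\R$ and $|\om|\le\Om$.
\end{lemma}

\begin{lemma}\label{Ljump}
Let $\f$ be continuous and lossless, with $L(\f)<\infty$. There are points $t_n\to t_*$ such that $u_n:=E(t_n,\cdot)$ and $u:=E(t_*,\cdot)$ satisfy $\deg u_n\ne\deg u$ and $\|u_n-u\|_2\to0$.
\end{lemma}

\subsection{Hankel matrices dominated by the Hilbert matrix}

The Hilbert matrix $\Gamma=(1/(j+l+1))_{j,l\ge0}$ is positive semidefinite and has norm $\pi$. By \cite{BW}, its $N\times N$ section has norm $\pi-(\pi^5/2+o(1))(\log N)^{-2}$. The next proposition gives the corresponding upper bound for matrices dominated by $\Gamma$, with the squared Hilbert--Schmidt norm in place of $\log N$.

\begin{proposition}\label{PH}
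Let $\{h_k\}_{k\ge1}\in\ell_1$, $h_1=0$, and $|h_k|\le1/k$. Let $H=(h_{j+l+1})_{j,l\ge0}$ and $0<\delta\le1$. Suppose that $\|Hf\|\ge(\pi-\delta)\|f\|$ on a subspace of $\ell_2$ of dimension $m\ge1$. Then
\[
\text{\rm(i)}\quad\sum_kk|h_k|^2\ge\sqrt{\frac{\pi^5}{2\delta}}-C,
\qquad\qquad
\text{\rm(ii)}\quad m\le C\sqrt\delta\sum_k|h_k|.
\]
\end{proposition}

\subsection{A full turn of the phase}

By \eqref{qp}, the winding number of the symbol must increase by one per unit of time. To keep the coefficients continuous, we create the extra turn on an arc whose length starts from zero. The following proposition supplies the profile of this turn.

\begin{proposition}\label{PB}
For $0<\beta\le1$, there are odd real functions $\Theta_\beta(x)$, infinitely smooth in $(\beta,x)$, and numbers $0<x_\beta<X_\beta$, continuous in $\beta$, with the following properties. We have $\Theta_\beta=0$ on $[0,x_\beta]$ and $\Theta_\beta=\pi$ on $[X_\beta,\infty)$, and the Schwartz function
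\[
b_\beta(\xi):=-\frac1{2\pi}\int_\R\big(1+e^{i\Theta_\beta(x)}\big)e^{-ix\xi}dx
\]
satisfies
\[
\sup_\xi|\xi b_\beta(\xi)|\le\frac1\pi+\frac{\beta^2}{2\pi},\qquad
\|b_\beta\|_{L_1(\R)}\le\frac{2\pi}\beta+C.
\]
\end{proposition}

\section{Proofs}\label{SecP}

\subsection{Proofs of auxiliary results}

\emph{Proof of Lemma \ref{Lex}.} Necessity follows by taking $x(t)=e^{i\om t}$. Conversely, the condition says that the Fourier transform of the finite measure $\mu=\delta_t-\sum_ka_k(t)\delta_k$ vanishes on $[-\Om,\Om]$. Hence $\int x(s)(\mu*y)(s)ds=0$ for all $x\in\V(\Om)$ and $y\in L_1(\R)$. Letting $y$ run through an approximate identity gives $\int x\,d\mu=0$. $\Box$

\medskip
\emph{Proof of Lemma \ref{Ljump}.} Each $E(t,\cdot)$ is continuous and unimodular. By \eqref{qp}, the function $\deg E(t,\cdot)$ is not constant, so it fails to be locally constant at some $t_*$. This gives the points $t_n$. The Fourier coefficients of $u_n$ converge to those of $u$, and $\|u_n\|_2=\|u\|_2$. Hence $u_n\to u$ in $L_2(\TT)$. $\Box$

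\medskip
\emph{Proof of Proposition \ref{PH}.} Let $\kappa=\pi/\sqrt2$. For $g\in L_2(\R)$, put
\[
\EE(g):=\frac12\int\frac{\kappa^2\xi^2}{1+\kappa^2\xi^2}|\widehat g(\xi)|^2d\xi
=\frac{\pi}{4\kappa}\iint e^{-|s-s'|/\kappa}|g(s)-g(s')|^2ds\,ds'.
\]
Thus $\EE(g)=\pi(\|g\|_2^2-\langle\rho*g,g\rangle)$, where $\rho(s)=e^{-|s|/\kappa}/(2\kappa)$.

\emph{Step 1: two inequalities for $\EE$.} Given a nonnegative unit vector $f\in\ell_2$, put $f(x)=f_{\lfloor x\rfloor}$ for $x\ge0$ and $g(s)=e^{s/2}f(e^s)$. Then $\|g\|_2=1$. By Jensen's inequality, $1/(j+l+1)$ is at most the integral of $1/(x+y)$ over $[j,j+1]\times[l,l+1]$. Since $\cosh\pi\xi\ge1+\kappa^2\xi^2$, it follows that
\begin{equation}\label{hil}
\langle\Gamma f,f\rangle\le\iint\frac{g(s)g(s')\,ds\,ds'}{2\cosh((s-s')/2)}
=\frac12\int\frac{|\widehat g(\xi)|^2}{\cosh\pi\xi}d\xi\le\pi-\EE(g).
\end{equation}

Next, any nonnegative $g\in L_2(\R)$ that vanishes outside a set of finite measure $\ell$ satisfies
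\begin{equation}\label{fk}
\|g\|_2\le(\ell+C)\sqrt{2\EE(g)/\pi^5}.
\end{equation}
Indeed, by the Riesz rearrangement inequality \cite[Chapter 3]{LL}, replacing $g$ by its symmetric decreasing rearrangement does not decrease $\langle\rho*g,g\rangle$. So we may assume that $g$ is supported in $I=[-\ell/2,\ell/2]$, $\ell>0$. Let $\nu\in(0,\pi/\ell)$ solve $\kappa\nu\tan(\nu\ell/2)=1$. On $I$, the convolution of $\rho$ with $\mathbf 1_I(s)\cos\nu s$ equals $(1+\kappa^2\nu^2)^{-1}\cos\nu s$, because both functions solve $z-\kappa^2z''=\cos\nu s$ with $z\pm\kappa z'=0$ at $\pm\ell/2$. This eigenfunction is positive, so the Schur test gives $\langle\rho*g,g\rangle\le\|g\|_2^2/(1+\kappa^2\nu^2)$. Hence
\[
\|g\|_2\le\Big(1+\frac1{\kappa\nu}\Big)\sqrt{\EE(g)/\pi}.
\]
Finally, $\nu\ell/2=\pi/2-\arctan\kappa\nu\ge\pi/2-\kappa\nu$, so $1/\nu\le(\ell+2\kappa)/\pi$. This proves \eqref{fk}.

\emph{Step 2: proof of (i).} Put $S=\sum_kk|h_k|^2$ and $S_0=\sqrt{\pi^5/(2\delta)}$. We may assume that $S\le S_0$. The matrix $(|h_{j+l+1}|)$ is compact and symmetric, with norm at least $\pi-\delta$. Let $f$ be a nonnegative unit vector maximizing its quadratic form, and define $g$ as in Step 1. Put
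\[
F_k=\sum_{j+l+1=k}f_jf_l,\qquad \PP=\sum_k\Big(\frac1k-|h_k|\Big)F_k\ge0.
\]
By \eqref{hil}, $\PP+\EE(g)\le\delta$. For $\tau>0$, let $g_1=\min(g,\tau)$ and $g_2=g-g_1$. The increments of $g_1$ and $g_2$ have nonnegative products. Therefore
\begin{equation}\label{split}
\PP+\EE(g_1)+\EE(g_2)\le\delta.
\end{equation}

We have
\[
F_k=\int_0^kf(x)f(k-x)dx=\int_0^1\frac{g(\log(kp))\,g(\log(k(1-p)))}{\sqrt{p(1-p)}}\,dp.
\]
For nonnegative $a,b,z$, we have $ab\ge z^2/4-(a-z)^2-(b-z)^2$: either $a,b\ge z/2$, or the right-hand side is nonpositive. In the last integral, replace $g$ by $g_1$, restrict $p$ to $[1/4,3/4]$, bound the weight below by $2$, and take $z=g_1(\sigma)$. For $\sigma\in I_k:=[\log k,\log(k+1))$, this gives
\begin{equation}\label{Fk}
F_k\ge\frac14g_1(\sigma)^2-3\int_{\sigma-3}^{\sigma}|g_1(s)-g_1(\sigma)|^2ds.
\end{equation}
Define $\mu=k^2|h_k|^2$ on $I_k$ and $\mu=0$ on $(-\infty,0)$. Then
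\[
0\le\mu\le1,\qquad \int_\R\mu\le S,\qquad \int_{I_k}(1-\mu)\le2\Big(\frac1k-|h_k|\Big).
\]
Multiply \eqref{Fk} by $1-\mu(\sigma)$, integrate over $I_k$, and sum over $k$. Since $h_1=0$, we also have $\int_{-\infty}^0g_1^2\le f_0^2=F_1\le\PP$. We obtain
\begin{equation}\label{pot}
\int_\R(1-\mu)g_1^2\le C_1\big(\PP+\EE(g_1)\big),
\end{equation}
where the absolute constant $C_1$ does not depend on $\tau$.

Now choose $\tau^2=2C_1\delta/S_0$, and write $\PP+\EE(g_1)=\theta\delta$ with $\theta\in[0,1]$. By \eqref{split} and \eqref{pot},
\[
\|g_1\|_2^2\le\tau^2S+C_1\theta\delta\le3C_1\delta,\qquad
|\{g>\tau\}|\le S+\frac{C_1\theta\delta}{\tau^2}=S+\frac{\theta S_0}2,
\]
and $\EE(g_2)\le(1-\theta)\delta$. Apply \eqref{fk} to $g_2$. Since $S_0\sqrt\delta$ is an absolute constant,
\[
S_0\le S_0\|g_1\|_2+S_0\|g_2\|_2\le C+\Big(S+\frac{\theta S_0}2\Big)\sqrt{1-\theta}
\le C+\Big(1-\frac\theta2\Big)S+\frac{\theta S_0}2.
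\]
Thus $(1-\theta/2)(S_0-S)\le C$, which proves (i).

\emph{Step 3: proof of (ii).} By the min-max principle, there are orthonormal systems $\{f^{(n)}\}$ and $\{y^{(n)}\}$, $1\le n\le m$, with
\[
Hf^{(n)}=s_ny^{(n)},\qquad H^*y^{(n)}=s_nf^{(n)},\qquad s_n\ge\pi-\delta>2.
\]
Let $f$ be a unit vector in the span of the $f^{(n)}$, and let $g$ correspond to $|f|$ as in Step 1. Then $\|\Gamma|f|\|\ge\pi-\delta$. Since $\Gamma^2\le\pi\Gamma$, we get $\langle\Gamma|f|,|f|\rangle\ge\pi-2\delta$, and so $\EE(g)\le2\delta$ by \eqref{hil}. Hence
\[
|(Hf)_j|\le2\int_0^\infty\frac{|f(y)|\,dy}{j+1+y}
=\frac1{\sqrt{j+1}}\int\frac{g(s+\log(j+1))}{\cosh(s/2)}ds
\le\frac1{\sqrt{j+1}}\int\frac{|\widehat g(\xi)|}{\cosh\pi\xi}d\xi.
\]
The last integral is at most $C\delta^{1/4}$. To see this, apply the Cauchy--Schwarz inequality, using $\|g\|_2=1$ on $|\xi|\le\sqrt\delta$ and $\EE(g)\le2\delta$ on $|\xi|>\sqrt\delta$. Taking the supremum over $f$ gives $\sum_n|y_j^{(n)}|^2\le C\sqrt\delta/(j+1)$. The same argument for $H^*$ gives the same bound for $\sum_n|f_j^{(n)}|^2$. Consequently,
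\[
2m\le\sum_n\langle Hf^{(n)},y^{(n)}\rangle
\le C\sqrt\delta\sum_k|h_k|\sum_{j+l+1=k}\frac1{\sqrt{(j+1)(l+1)}}\le C\sqrt\delta\sum_k|h_k|.\qquad\Box
\]

\medskip
\emph{Proof of Proposition \ref{PB}.} Fix an odd nondecreasing $\Phi\in C^\infty(\R)$ with $\Phi(y)=2\arcsin(y/2)$ for $|y|\le1$ and $\Phi(y)=\pi/2$ for $y\ge2$. Put $P=\sin\Phi$ and $Q=\cos\Phi$. Then $P$ is odd, $P'(0)=1$, $Q(y)=1-y^2/2$ for $|y|\le1$, and $0\le Q\le1/2$ for $|y|\ge1$.

Let $y(s)$ be an increasing diffeomorphism of $\R$, to be chosen below. Define the odd function $\Theta$ by $\Theta(x)=\pi/2+\Phi(y(\log x))$ for $x>0$, and define $b$ from $\Theta$ as in the statement. Put $p(s)=P(y(s))$ and $q(s)=Q(y(s))$.

\emph{Step 1: an expansion of $b$.} For $x>0$, we have $-e^{i\Theta(x)}=(p-iq)(\log x)$. Integration by parts gives, for $\xi=\pm e^{-\sigma}$,
\[
-\pi\xi b(\xi)=\int_\R\big(q'(\sigma+h)\cos e^h\pm p'(\sigma+h)\sin e^h\big)dh.
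\]
For a function $K$ with convergent improper integrals at $\pm\infty$, put $\mathcal TK(h)=\int_h^\infty K$ for $h>0$ and $\mathcal TK(h)=-\int_{-\infty}^hK$ for $h<0$. For smooth compactly supported $z$,
\[
\int zK=z(0)\int K+\int z'\,\mathcal TK.
\]
Apply this identity once with $K_1(h)=\cos e^h-\mathbf 1_{\{h<0\}}$, and twice starting with $K_2(h)=\sin e^h$. The functions $\mathcal TK_1$, $\mathcal TK_2$ and $\mathcal T^2K_2$ are bounded in modulus by $Ce^{-|h|}$, and $\int K_2=\pi/2$. Therefore
\begin{gather}
-\pi\xi b(\xi)=q(\sigma)+\alpha_1q'(\sigma)\pm\Big(\frac\pi2p'(\sigma)+\alpha_2p''(\sigma)\Big)+R_\pm(\sigma),\label{exp}\\
|R_\pm(\sigma)|\le C\int\big(|q''|+|p'''|\big)(\sigma+h)\,e^{-|h|}dh,\label{rem}
\end{gather}
where $\alpha_1=\int K_1$ and $\alpha_2=\int\mathcal TK_2$ are real absolute constants.

\emph{Step 2: the choice of $y$.} Put $\alpha=\frac2\pi(\frac2\pi\alpha_2-\alpha_1)$, and let $M\ge\max(7,\alpha^2)$. Until $M$ is fixed in Step 3, all constants, including those in $O(\cdot)$, are independent of $M$ and $\beta$. Let $y$ solve
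\[
y'=V(y):=\frac{r^2}{\pi W},\quad y(0)=0,\qquad\text{where }\ r=\sqrt{\beta^2+y^2},\quad W=1+\alpha y+Mr^2.
\]
We have $\frac12(1+Mr^2)\le W\le\frac32(1+Mr^2)$. Hence $v:=y'$ satisfies
\[
0<v\le\min\Big\{r^2,\ \frac1M,\ \frac{r}{\pi\sqrt M}\Big\}.
\]
Since $V$ is smooth, positive and bounded, $y$ is a diffeomorphism of $\R$ that depends smoothly on $\beta$. We take $x_\beta=\exp(y^{-1}(-2))$ and $X_\beta=\exp(y^{-1}(2))$.

We have $|dr/ds|\le v\le r/(\pi\sqrt M)$, and $r^2v$ is comparable with $r^4/(1+Mr^2)$. Since $4/(\pi\sqrt M)\le1/2$, it follows that
\begin{equation}\label{slow}
(r^2v)(\sigma+h)\le3e^{|h|/2}(r^2v)(\sigma).
\end{equation}
Next, $\pi V'(y)=(2y+2\alpha y^2-\alpha r^2)/W^2$, and $|W^{-2}-1|\le C\min(1,|W-1|)\le C\sqrt M\,r$. For $|y|\le2$, we deduce that
\[
|V'|\le Cr,\qquad |V''|\le C,\qquad |V'-2y/\pi|\le C\sqrt M\,r^2.
\]
All derivatives of $p$ and $q$ vanish where $|y|\ge2$. Where $|y|\le2$, we use $y''=V'v$, $y'''=V''v^2+(V')^2v$, $v\le r^2$, and $|Q'(y)|\le C|y|$. The chain rule gives
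\begin{gather}
|q''|+|p'''|\le Cr^2v,\qquad
|p'|+|q'|+|p''|+|q''|+|p'''|\le Cv\,\mathbf 1_{\{|y|\le2\}},\label{d1}\\
q'=-yv,\quad p'=v+O(r^2v),\quad p''=\tfrac2\pi yv+O(\sqrt M\,r^2v)\qquad\text{if }|y|\le1.\label{d2}
\end{gather}

\emph{Step 3: the pointwise bound.} By \eqref{exp}, \eqref{rem} and \eqref{d1}, the real number $-\pi\xi b(\xi)$ differs from $q(\sigma)$ by at most $C/M$. For large $M$, it is therefore always at least $-1/2$, and it is at most $1$ when $|y(\sigma)|\ge1$.

Suppose that $|y(\sigma)|\le1$. By \eqref{rem}--\eqref{d1}, $|R_\pm|\le Cr^2v$. By \eqref{exp} and \eqref{d2},
\[
-\pi\xi b(\xi)=1-\frac{y^2}2+\frac\pi2v\,e_\pm+O(\sqrt M\,r^2v),
\]
where $e_+=1+\alpha y$ and $e_-=-1+\alpha'y$, with $\alpha'$ an absolute constant. Note that $e_-\le e_++Cy^2$. We now fix $M$ as a sufficiently large absolute constant. Then, for both signs,
\[
-\pi\xi b(\xi)\le1-\frac{y^2}2+\frac\pi2v\big(1+\alpha y+C\sqrt M\,r^2\big)
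\le1-\frac{y^2}2+\frac\pi2vW=1+\frac{\beta^2}2.
\]

\emph{Step 4: the integral bound.} We have $\int v\,\mathbf 1_{\{|y|\le2\}}ds=4$. Integrating the modulus of \eqref{exp} over $\sigma$ for both signs, and using \eqref{rem} and \eqref{d1}, we get
\[
\|b\|_{L_1(\R)}\le\frac2\pi\int q\,ds+C\le\frac2\pi\int_{-2}^2\frac{dy}{V(y)}+C
=2\int_{-2}^2\Big(\frac{1+\alpha y}{\beta^2+y^2}+M\Big)dy+C\le\frac{2\pi}\beta+C.\qquad\Box
\]

\subsection{Proof of Theorem \ref{ThM}(i)}

\emph{The bound in terms of $\gamma$.} Let $\f$ be continuous and lossless, with $L=L(\f)<\infty$ and $D(\f)\le1/\pi+\gamma$. The bound is trivial for $\gamma\ge1/10$, so let $\gamma<1/10$. By increasing $\gamma$ slightly and then passing to the limit, we may assume that $D(\f)<c:=1/\pi+\gamma$.

Take $t_n$, $t_*$, $u_n$, $u$ from Lemma \ref{Ljump}, with $|t_n-t_*|\le1$. There is $K_0\ge1$ such that
\begin{equation}\label{ck}
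|a_k(t)|\le c/|k|\qquad\text{for }|k|>K_0,\ |t-t_*|\le1.
\end{equation}
For these $t$, $\sum_k|k||a_k(t)|^2\le K_0+cL$. So \eqref{deg} applies, and the numbers $\deg u_n$ are bounded. Passing to a subsequence, we have $\deg u_n-\deg u=-m$ with a fixed $m\ne0$. Replacing $\f(t)$ by $\f(-t)$ replaces the symbol by $E(-t,-\om)$ and changes the sign of $m$. Hence we may assume that $m\ge1$.

Put $\delta=\pi^2\gamma<1$. Since $1/c>\pi-\delta$, there is $\eta\in(0,1/4)$ with $(1-4\eta)/c\ge\pi-\delta$. Fix $K\ge K_0$ such that $\sum_{|k|>K}|\widehat u_k|<\eta$, and put $z_n(\om)=\sum_{|k|>K}a_k(t_n)e^{ik\om}$. By the continuity of the coefficients,
\begin{equation}\label{zn}
\|u_n-u-z_n\|_\infty\le\eta+o(1),\qquad n\to\infty.
\end{equation}

The function $v_n=u_n\bar u$ has winding number $-m$. By the index theorem, $P_+(v_nf)=0$ for all $f$ in some $m$-dimensional subspace $\mathcal N_n\subset H^2$. The estimates below are uniform over unit vectors $f\in\mathcal N_n$. For $j\ge0$, the $j$th Fourier coefficients of $f$ and $(1-v_n)f$ coincide, so $|\widehat f_j|\le\|u-u_n\|_2=o(1)$. Multiplication by the terms of $\bar u$ with $|k|\le K$ moves only $\widehat f_0,\dots,\widehat f_{K-1}$ to negative frequencies. Thus
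\[
\|P_-(\bar uf)\|_2\le\eta+o(1).
\]
On the other hand, $P_-((u_n-u)\bar uf)=P_-(v_nf-f)=v_nf$ has norm $1$. Put $\tilde f=P_+(\bar uf)$, so that $\|\tilde f\|_2\le1$. Using $|u_n-u|\le2$ and \eqref{zn}, we obtain, for large $n$,
\[
\|P_-(z_n\tilde f)\|_2\ge1-3\eta-o(1)\ge1-4\eta.
\]
In particular, $f\mapsto\tilde f$ is injective on $\mathcal N_n$. The operator $c^{-1}P_-(z_n\,\cdot)$ on $H^2$ has the matrix $(h_{j+l+1})$, where $h_k=a_{-k}(t_n)/c$ for $k>K$ and $h_k=0$ otherwise. It satisfies the assumptions of Proposition \ref{PH}. With $S_\pm=\sum_{k>K}k|a_{\pm k}(t_n)|^2$, that proposition gives
\[
S_-\ge c^2\Big(\sqrt{\frac{\pi^3}{2\gamma}}-C\Big),\qquad m\le C\sqrt\gamma\,L.
\]

The degree formula transfers this bound to the positive frequencies. Applying \eqref{deg} to $u_n$ and to $u$, we get $|S_+-S_-+m|\le c\eta+o(1)\le1$ for large $n$. By \eqref{ck},
\[
cL\ge S_++S_-\ge2S_--m-1.
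\]
Since $1/\pi<c<1/2$, it follows that $L\ge\sqrt{2\pi/\gamma}-C-C\sqrt\gamma\,L$. If $L\le\sqrt{2\pi/\gamma}$, the last term is bounded. Otherwise there is nothing to prove.

\medskip
\emph{The bound in terms of $\Om$.} This estimate is of classical type, and we include a short proof. Let $\f\in\K(\Om)$ and $\Delta=\pi-\Om$. Put
\[
F(x)=\frac{E(\frac12,\pi-x)-E(\frac12,x-\pi)}{2i}=\sum_k(-1)^{k+1}a_k(\tfrac12)\sin kx,
\qquad w(x)=\frac{e^{-x/\pi}-e^{-x/\Delta}}x.
\]
Then $|F|\le1$, and $F(x)=\cos(x/2)$ on $[\Delta,\pi]$ by Lemma \ref{Lex}. For $x>0$ we have $0\le w(x)\le\min(1/\Delta,e^{-x/\pi}/x)$, so $\int_0^\infty|1-F|w\,dx\le C$. Also,
\[
\int_0^\infty w\,dx=\log\frac\pi\Delta,\qquad
\Big|\int_0^\infty w(x)\sin kx\,dx\Big|=|\arctan\pi k-\arctan\Delta k|\le\frac\pi2.
\]
Hence $\log(\pi/\Delta)-C\le|\int_0^\infty Fw\,dx|\le\frac\pi2L(\f)$. $\Box$

\subsection{Proof of Theorem \ref{ThM}(ii)}

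Let $\Delta=\pi-\Om$ and $\beta_0=\min(1,\sqrt{2\pi\gamma})$. For $\lambda\ge X_\beta/\Delta$, put
\[
J_{\beta,\lambda}(\om)=\pi+\Theta_\beta(\lambda(\om-\pi)),\qquad0\le\om\le2\pi.
\]
This function equals $0$ on $[0,\Om]$ and $2\pi$ on $[2\pi-\Om,2\pi]$. Thus $e^{iJ_{\beta,\lambda}}-1$ is smooth on $\TT$, and its Fourier coefficients are $(-1)^k\lambda^{-1}b_\beta(k/\lambda)$. Comparing a Riemann sum with its integral, we get
\begin{equation}\label{RS}
\|e^{iJ_{\beta,\lambda}}\|_\CC\le1+\|b_\beta\|_{L_1(\R)}+\lambda^{-1}\|b_\beta'\|_{L_1(\R)}.
\end{equation}

Let $\lambda_1=X_1/\Delta$ and $\chi(\om)=\om-J_{1,\lambda_1}(\om)$. The function $\chi$ extends to a smooth odd $2\pi$-periodic function. It equals $\om$ on $[-\Om,\Om]$, and it equals $\om-\pi$ for $|\om-\pi|\le x_1/\lambda_1$. Choose $\lambda_0$ and $t_1\in(0,1/4)$ such that
\[
\lambda_0\ge\max\{\|b_\beta'\|_{L_1(\R)},\ \lambda_1X_\beta/x_1\}\quad\text{for all }\beta\in[\beta_0,1],
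\qquad e^{3t_1\|\chi\|_\CC}\le1+\beta_0.
\]
Next, choose smooth functions $\beta(t)\in[\beta_0,1]$ and $\lambda(t)\ge\lambda_1$ on $(0,1]$ such that
\begin{itemize}
\item $\beta(t)=\beta_0$ for $t\le t_1$, and $\beta(t)=1$ for $t\ge2t_1$;
\item $\lambda(t)=e^{1/t}$ near $0$, $\lambda(t)\ge\lambda_0$ for $t\le2t_1$, and $\lambda(t)=\lambda_1$ for $t\ge3t_1$.
\end{itemize}
Define
\[
E(t,\om)=\exp\big(it\chi(\om)+iJ_{\beta(t),\lambda(t)}(\om)\big),\qquad0<t\le1,
\]
extend $E$ by \eqref{qp}, and put $\f(t)=\frac1{2\pi}\int_0^{2\pi}E(t,\om)d\om$. Then $E$ is the symbol of $\f$, and
\[
|E|=1,\qquad E(t,-\om)=\overline{E(t,\om)},\qquad E(t,\om)=e^{i\om t}\ \text{ for }|\om|\le\Om.
\]
So $\f$ is real and lossless. Each $E(t,\cdot)$ is smooth, which gives the rapid decay of $a_k(t)$ for fixed $t$. By the definition of $\chi$,
\begin{equation}\label{left}
E(t,\cdot)=e^{it\chi}\qquad\text{for }3t_1-1\le t\le0.
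\end{equation}
In particular, $E(0,\cdot)=1$, which gives the stated values of $\f$ on $\ZZ$.

\emph{Smoothness and decay.} Let $a_k^0(t)$ be the Fourier coefficients of $e^{it\chi}$. For $0<t\le t_1$, the choice of $\lambda_0$ ensures that $\chi(\om)=\om-\pi$ on the support of $e^{iJ_{\beta_0,\lambda(t)}}-1$. Hence
\begin{equation}\label{right}
a_k(t)=a_k^0(t)+\frac{(-1)^k}{\lambda(t)}\,b_{\beta_0}\Big(\frac{k-t}{\lambda(t)}\Big),\qquad0<t\le t_1.
\end{equation}
For fixed $k$, the last term tends to zero with all its derivatives as $t\to0+$. Together with \eqref{left}, this shows that $\f$ is smooth at the integers. It is clearly smooth elsewhere.

The coefficients $a_k^0(t)$ for $t\in[0,t_1]$, and $a_k(t)$ for $t\in[t_1,1]$, are $O(k^{-2})$ uniformly in $t$. Therefore \eqref{right} and Proposition \ref{PB} give
\[
D(\f)\le\sup_\xi|\xi b_{\beta_0}(\xi)|\le1/\pi+\gamma.
\]

\emph{The Lebesgue constant.} For $0<t\le2t_1$, the last term in \eqref{RS} is at most $1$. For $2t_1\le t\le3t_1$, it is at most $C$, because $\beta(t)=1$ and $\lambda(t)\ge X_1/\pi$. Since $\CC$ is a Banach algebra,
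\[
\|E(t,\cdot)\|_\CC\le(1+\beta_0)\Big(\frac{2\pi}{\beta_0}+C\Big)\le\sqrt{\frac{2\pi}\gamma}+C,\qquad0<t\le3t_1.
\]
By \eqref{left}, it remains to estimate $\|e^{it\chi}\|_\CC$ for $-1\le t\le0$. On $[-\pi,\pi]$, the function $e^{it\chi(\om)}$ coincides with $e^{it\om}$ outside a set of measure $2\Delta$. On that set, $|\chi'|\le C/\Delta$ and $|\chi''|\le C/\Delta^2$. Comparison with the sinc coefficients and two integrations by parts give, respectively,
\[
|a_k^0(t)|\le\frac1{\pi(|k|-1)}+\Delta,\qquad|a_k^0(t)|\le\frac C{\Delta k^2},\qquad|k|\ge2.
\]
Use the first bound for $2\le|k|\le\pi/\Delta$, the second for larger $|k|$, and $|a_k^0|\le1$ for $|k|\le1$. This yields $\|e^{it\chi}\|_\CC\le\frac2\pi\log(\pi/\Delta)+C$. Thus $L(\f)\le\Lambda(\Om,\gamma)+C$, and $\f$ is $\Om$-exact by Lemma \ref{Lex}. $\Box$

\subsection{Proof of Theorem \ref{ThBL}}

As in other Balian--Low arguments \cite{Gautam,NO}, we smooth the symbol. The sharp constant comes from the use of Gaussian smoothing.

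For $0<\eta\le1$, let $\f_\eta(t)=\eta^{-1}\int_0^\eta\f(t+h)dh$, and let $E_\eta$ be its symbol. The functions $\f_\eta$ are continuous and uniformly bounded. After enlarging $\{w_j\}\in\ell_1$, we may assume that $w_0\ge\sup|\f|$ and that all $\f_\eta$ satisfy \eqref{env}. Put
\[
\varepsilon(\eta)^2=\sup_{0\le t\le1}\frac1\eta\int_0^\eta\sum_k|\f_\eta(t-k)-\f(t+h-k)|^2dh.
\]
As $\eta\to0$, the contribution of each $k$ tends to zero uniformly in $t$, since $\f$ is bounded and belongs to $VMO_{\rm loc}$. By \eqref{env}, these contributions have a summable majorant. Hence $\varepsilon(\eta)\to0$. By Parseval's identity, each $E_\eta(t,\cdot)$, $0\le t\le1$, lies within distance $\varepsilon(\eta)$ in $L_2(\TT)$ of a function of modulus at least $\sqrt A$.

Let $R\ge1$. The function $\sum_k\f_\eta(t-k)e^{-(t-k)^2/(2R^2)}e^{ik\om}$ is jointly continuous and satisfies \eqref{qp}. It vanishes at some $(t,\om)\in[0,1]\times\R$, since otherwise its winding number in $\om$ would be independent of $t$. Fix this point. Let $Z$ be a standard Gaussian random variable, and put
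\[
Y=e^{-itZ/R}E_\eta(t,\om+Z/R)=\sum_k\f_\eta(t-k)e^{ik\om}e^{-i(t-k)Z/R}.
\]
The density of $Z/R$ modulo $2\pi$ is bounded, so the series converges in mean square. We have $\mathbb EY=0$, and therefore
\begin{equation}\label{var}
\sqrt{\operatorname{Var}Y}=(\mathbb E|Y|^2)^{1/2}\ge\sqrt A-C_R\,\varepsilon(\eta),
\end{equation}
where $C_R$ depends only on $R$.

Split each $\f_\eta(s)$, $s\in t+\ZZ$, into two terms bounded in modulus by $c_\pm/|s|$ and by $w_{\lfloor s\rfloor}$, taking the first term to be zero if $s=0$. Write $Y=Y_1+Y_2$ accordingly. Since $\operatorname{Var}e^{-i\xi Z}\le\min(1,\xi^2)$,
\[
\sqrt{\operatorname{Var}Y_2}\le\sum_jw_j\min\Big(1,\frac{|j|+1}R\Big)\to0\qquad\text{as }R\to\infty.
\]
The covariance of $e^{-i\xi Z}$ and $e^{-i\zeta Z}$ equals $e^{-(\xi^2+\zeta^2)/2}(e^{\xi\zeta}-1)=\xi\zeta\,G(\xi,\zeta)$, where
\[
G(\xi,\zeta)=\int_0^1e^{-(\xi^2+\zeta^2)/2+\tau\xi\zeta}d\tau,\qquad
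0<G(\xi,\zeta)\le\frac{2e^{-(|\xi|-|\zeta|)^2/2}}{1+|\xi\zeta|}.
\]
Put $c(s)=c_+$ for $s\ge0$ and $c(s)=c_-$ for $s<0$. Then
\[
\operatorname{Var}Y_1\le R^{-2}\sum_{s,s'\in t+\ZZ}c(s)c(s')\,G(s/R,s'/R).
\]
The function $G$ is continuous, and its suprema over the unit lattice squares are summable. Hence, as $R\to\infty$, these Riemann sums converge to $\iint c(\xi)c(\zeta)G(\xi,\zeta)\,d\xi\,d\zeta$, uniformly in $t$. The integral of $G$ over a quadrant is
\[
\int_0^1\frac{\pi/2\pm\arcsin\tau}{\sqrt{1-\tau^2}}\,d\tau=\frac{\pi^2}4\pm\frac{\pi^2}8,
\]
where the sign is that of $\xi\zeta$ in the quadrant. Letting first $\eta\to0$ and then $R\to\infty$ in \eqref{var}, we obtain
\[
A\le\frac{3\pi^2}8(c_+^2+c_-^2)+\frac{\pi^2}4c_+c_-.\qquad\Box
\]

\subsection{Proof of Theorem \ref{Th3}}

Suppose that $L(\f)<\infty$, and take $u_n$, $u$ from Lemma \ref{Ljump}. The function $u_n\bar u$ has a nonzero winding number, so it takes the value $-1$. Hence $\|u_n-u\|_\CC\ge2$. By coefficientwise convergence and dominated convergence,
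\[
\|u_n\|_\CC-\|u_n-u\|_\CC\to\|u\|_\CC\ge1.
\]
Thus $L(\f)\ge3$.

For the second statement, let $\Om<1/2$. On $[0,1]\times[-1,1]$, the symbol \eqref{bl} equals $e^{i\vartheta}$, where $\vartheta(t,\om)=\om-2\arg(1+(1-t)e^{i\om})$ is smooth. We have $\vartheta(t,0)=0$, $\vartheta(0,\om)=0$ and $\vartheta(1,\om)=\om$. Fix a smooth function $\zeta$ equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Put
\[
\psi(t,\om)=\zeta(\om/\Om)\,\big(t\om-\vartheta(t,\om)\big)\qquad\text{for }|\om|\le1,
\]
and $\psi=0$ for $1<|\om|\le\pi$. Then $|\partial_\om\psi|\le C$, and $\psi=0$ for $|\om|\ge2\Om$. So $\|\psi(t,\cdot)\|_\CC\le\|\psi(t,\cdot)\|_2+C\|\partial_\om\psi(t,\cdot)\|_2\le C\sqrt\Om$. Also, $\psi=0$ for $t=0$ and for $t=1$.

Multiply \eqref{bl} by $e^{i\psi}$ and extend the product by \eqref{qp}. The new symbol is unimodular, is continuous in $t$ with values in $L_2(\TT)$, and equals $e^{i\om t}$ for $|\om|\le\Om$. Its kernel satisfies $L\le3e^{C\sqrt\Om}$ and belongs to $\K(\Om)$ by Lemma \ref{Lex}. $\Box$

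\section*{Concluding remarks}

\begin{enumerate}
\item The rapid decay at each fixed $t$ in Theorem \ref{ThM}(ii) does not contradict Corollary \ref{CorBL}. By \eqref{right}, $a_k(t)$ reaches the size $1/|k|$ when $\lambda(t)$ is comparable with $|k|$, and these times approach the sampling points as $|k|\to\infty$.

\item The two terms in $\Lambda(\Om,\gamma)$ are equal when $\gamma=\frac{\pi^3}2\big(\log\frac{\pi}{\pi-\Om}\big)^{-2}$. For larger $\gamma$, the restriction on the decay changes the least Lebesgue constant only by a bounded amount. We have not computed the constant $C$ in Theorem \ref{ThM}, and the kernels of part (ii) are not given in closed form.

\item The Gaussian argument also applies to the setting of \cite{NS}. If an inner function $u=\sum_n\widehat u_nz^n$ is not a finite Blaschke product, then $\limsup_nn|\widehat u_n|\ge\sqrt{8/3}/\pi$, in place of the constant $1/\pi$ obtained there. Suppose that the upper limit is smaller, and put $U_R(z)=\sum_n\widehat u_ne^{-n^2/(2R^2)}z^n$. We have $1-|U_R(e^{i\om})|^2=\operatorname{Var}u(e^{i(\om+Z/R)})$. The variance estimate above, with one of $c_\pm$ equal to zero, shows that $|U_R|\ge\varepsilon>0$ on the circle for all large $R$. For $|a|<\varepsilon$, the number of zeros of $U_R-a$ in the disc is then the same for all large $R$. By Hurwitz's theorem, $u-a$ has finitely many zeros. By Frostman's theorem, $(u-a)/(1-\bar au)$ is a Blaschke product for almost every such $a$. Hence $u$ is a finite Blaschke product.

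\item For continuous lossless kernels that vanish on a half-line, Theorem \ref{ThBL} and example \eqref{bl} place the infimum of $D(\f)$ between $\sqrt{8/3}/\pi\approx0.520$ and $2/e\approx0.736$. We do not know its exact value.
\end{enumerate}

\end{document}
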